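# A Study on the Saddle Points that Attract SMO for Sigmoid and Other non-PSD Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a kernel matrix that is not positive semidefinite (PSD), the dual problem of the support vector machine can have saddle points. We ask which of them attract SMO with the maximal violating pair. Let the Hessian on the free variables of a nondegenerate saddle point have $p$ positive and $q\ge1$ negative eigenvalues. The threshold is $p=3$. From any fixed starting point and for almost every kernel matrix, SMO avoids all such points with $p\le2$. Conversely, every $(p,q)$ with $p\ge3$ and $p+q\ge11$ occurs at the limit of SMO for an open set of training sets with the sigmoid kernel. These examples start from zero with a prescribed first pair. They allow any positive slope and any offset, and they use a large cost $C$ and at least as many features as examples. With $p=3$, all examples are support vectors at the limit, while every local minimum has at most 15 support vectors.

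## 1 Introduction

For examples $x_1,\dots,x_l\in R^n$ with labels $y_i\in\{1,-1\}$, a symmetric kernel matrix $K$, and a cost $C>0$, the dual problem of the support vector machine can be written in the variables $\beta_i=y_i\alpha_i$ as

$$
\begin{aligned}
\min_\beta\quad & F(\beta)=\tfrac12\beta^TK\beta-y^T\beta\\
\text{subject to}\quad & 0\le y_i\beta_i\le C,\ i=1,\dots,l,\qquad e^T\beta=0,
\end{aligned}\tag{1.1}
$$

where $e=(1,\dots,1)^T$. For the sigmoid kernel $K_{ij}=\tanh(ax_i^Tx_j+r)$, this problem need not be convex.

Lin and Lin (2003) extend SMO (Platt 1998) with the maximal violating pair (Keerthi et al. 2001) to all symmetric $K$. Their Theorem 11 says that limit points are local minima. The optimality condition behind it is of first order, so the guarantee is stationarity, as in the later analysis of Chen, Fan, and Lin (2006). One may still hope that saddle points are reached only for exceptional data.

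Results on other methods encourage this hope. Under suitable assumptions on step sizes, gradient descent and cyclic coordinate descent avoid strict saddle points from almost every start (Lee et al. 2017). Randomized coordinate descent avoids nondegenerate ones (Chen, Li, and Lu 2021; Chen, Li, and Li 2025). These proofs do not cover a selection that depends discontinuously on the iterate. Li, Lu, and Wang (2018) note that the greedy non-convex case is open, and Muşat and Boumal (2025) discuss the obstacle created by branching.

We determine how much second-order information the selection rule of SMO guarantees. For a nondegenerate saddle point with $p$ positive and $q\ge1$ negative eigenvalues on its free variables, the results are as follows.

| inertia | result |
|---|---|
| $p\le2$ | avoided for almost every kernel matrix (Theorem 2) |
| $p\ge3$, $p+q\ge11$ | reached from zero for an open set of sigmoid training sets, with $a>0$, $n\ge l$, large $C$, and a prescribed first pair (Theorem 4) |

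Thus, for generic $K$, a nondegenerate saddle point reached by SMO has at least three positive eigenvalues. Three is best possible, however many negative eigenvalues there are.

Section 2 fixes the notation. Section 3 proves avoidance through a quantity that is monotone when $p=2$. Section 4 constructs the attracting saddle points, and Section 5 realizes them with the sigmoid kernel. Section 6 discusses what remains open.

## 2 SMO near a Nondegenerate Saddle Point

Write $[u,v]=u^TKv$ and $[u]=[u,u]$. A *pair direction* is a vector $d=e_i-e_j$ with $i\ne j$, where $e_i$ is a coordinate vector, and $[d]$ is its *curvature*. Let $g=y-K\beta$.

SMO selects $i$ with the largest $g_i$ among the variables that can increase, and $j$ with the smallest $g_j$ among those that can decrease. It stops if $g_i\le g_j$. Otherwise it replaces $\beta$ by $\beta+td$, where $d=e_i-e_j$. Following Lin and Lin (2003), we take
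$$t=d^Tg/[d]$$
if $[d]>0$ and this step is feasible, and call the step *full*. In all other cases $t$ is the largest feasible step. Ties are broken arbitrarily unless stated otherwise. A run that stops is regarded as converging to its last iterate.

For a feasible $\bar\beta$, call a variable *free* if it is at neither bound. Let $T$ be the space of vectors that are supported on the free variables and sum to zero. We call $\bar\beta$ a *nondegenerate saddle point of inertia* $(p,q)$ if the following hold.

1. The vector $\bar g=y-K\bar\beta$ is constant on the free variables. It is strictly larger where $\bar\beta_i$ is at its upper bound, and strictly smaller where $\bar\beta_i$ is at its lower bound.
2. The form $[\cdot,\cdot]$ is nonsingular on $T$, with $p$ positive and $q\ge1$ negative eigenvalues.

The next lemma is the usual identification of bounded variables (compare Chen, Fan, and Lin 2006).

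**Lemma 1** *If an infinite run converges to a nondegenerate saddle point $\bar\beta$, then eventually $\bar\beta-\beta^k\in T$, and every step is a full step between two free variables.*

**Proof.**

For large $k$, the free variables can move both ways, and the three groups of entries of $g$ in condition 1 are separated by a fixed gap. A non-free variable can therefore move only toward its limit, and it stays there once it arrives.

While some non-free variable has not arrived, $d^Tg$ is bounded away from zero. Since $t\to0$, the step is not full, so one more non-free variable arrives. This happens at most $l$ times. Afterwards only free variables are selected, and they meet no bound. □

When bounds play no role, SMO is the iteration

$$
g\leftarrow g-\frac{d^Tg}{[d]}Kd,\qquad d\ \text{maximizes}\ d^Tg\ \text{over the pair directions}.\tag{2.1}
$$

In (2.1) we identify vectors $g$ that differ by a multiple of $e$.

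## 3 Saddle Points with at Most Two Positive Eigenvalues

We first show that SMO can approach such a point only within a plane. The proof uses a bounded increasing quantity, in the spirit of the analysis of steepest descent by Akaike (1959).

**Theorem 1** *Suppose a run converges to a nondegenerate saddle point $\bar\beta$ with $p\le2$. Then there is a subspace $\omega\subset T$, spanned by at most two pair directions, such that $K$ is positive definite on $\omega$ and $\bar\beta-\beta^k\in\omega$ for all large $k$.*

**Proof.**

If the run stops, take $\omega=\{0\}$. Otherwise discard finitely many steps and apply Lemma 1. Put $u^k=\bar\beta-\beta^k$, let $d^k$ be the selected direction, and let $\gamma_k=[d^k,u^k]$. Then

$$
u^{k+1}=u^k-\frac{\gamma_k}{[d^k]}d^k,\qquad [u^{k+1},d^k]=0,\qquad [u^{k+1}]=[u^k]-\frac{\gamma_k^2}{[d^k]}.\tag{3.1}
$$

Since $F$ decreases strictly, $[u^k]=2(F(\beta^k)-F(\bar\beta))>0$. Hence $u^k$ and $d^{k-1}$ span a plane on which the form is positive definite. It follows that $p=2$, and that the form is negative definite on the $K$-orthogonal complement of this plane in $T$.

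The pair directions in $T$ span $T$, and the form is nonsingular. Together with $[u^k]>\gamma_k^2/[d^k]$, this gives

$$
\gamma_k\asymp\|u^k\|,\qquad [u^k]\asymp\|u^k\|^2,\tag{3.2}
$$

where $\asymp$ hides positive constants independent of $k$. Therefore
$$W_k=\frac{\gamma_k^2\,[d^{k-1}]}{[u^k]}$$
is positive and bounded.

Decompose

$$
d^k=\frac{\gamma_k}{[u^k]}u^k+\frac{[d^k,d^{k-1}]}{[d^{k-1}]}d^{k-1}+z^k.\tag{3.3}
$$

The vector $z^k$ lies in the negative definite complement. Applying the form to (3.3) and using (3.1),

$$
\frac{[d^k,d^{k-1}]^2}{[d^{k-1}]}=\frac{[d^k][u^{k+1}]}{[u^k]}+\big|[z^k]\big|.\tag{3.4}
$$

Both $d^{k-1}$ and $-d^{k-1}$ are candidates at step $k+1$, so

$$
\gamma_{k+1}\ge\big|[u^{k+1},d^{k-1}]\big|=\gamma_k\frac{|[d^k,d^{k-1}]|}{[d^k]}.\tag{3.5}
$$

From (3.4) and (3.5),

$$
\frac{W_{k+1}}{W_k}\ge1+\frac{|[z^k]|\,[u^k]}{[d^k][u^{k+1}]}\ge1+\frac{|[z^k]|}{[d^k]}.
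$$

As $W_k$ is bounded, $[z^k]\to0$.

The vectors $z^k$ are bounded by (3.2). Along a subsequence on which $d^{k-1}$ is constant and both $z^k$ and $u^k/\|u^k\|$ converge, the limit $z$ satisfies $[z]=0$ and is $K$-orthogonal to a positive definite plane. So $z=0$, and hence $z^k\to0$.

Let $\omega_k=\operatorname{span}(d^{k-1},d^k)$. By (3.1)–(3.3),
$$\operatorname{dist}(u^{k+1},\omega_k)=\operatorname{dist}(u^k,\omega_k)=o(\|u^k\|).$$
The number $[d^k,d^{k-1}]$ is nonzero by (3.4) and takes finitely many values. Thus (3.5) gives $\|u^k\|=O(\|u^{k+1}\|)$. Now (3.3) at step $k+1$ shows that $\operatorname{dist}(d^{k+1},\omega_k)\to0$.

This distance also takes finitely many values, so it vanishes from some $k_0$ on. All later steps then lie in $\omega=\omega_{k_0}$. So does $u^k$ for $k\ge k_0$, being the sum of the remaining steps. Finally, $\omega=\operatorname{span}(u^{k_0},d^{k_0-1})$ is a positive definite plane. □

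In particular, all but at most four variables must reach their limits exactly, after finitely many steps. We show next that the conclusion of Theorem 1 is exceptional.

**Theorem 2** *Fix $y$, $C$, and a feasible starting point. For almost every symmetric $K$, no run converges to a nondegenerate saddle point with $p\le2$. For the sigmoid kernel with $a\ne0$ and $n\ge l$, the same holds for almost every $(x_1,\dots,x_l)$.*

**Proof.**

Given such a run, record the following:

- the face containing its limit;
- the subspace $\omega$ and an index $k_0$ from Theorem 1;
- the pair used in each of the first $k_0$ steps, and either that the step was full or which variable met which bound.

There are countably many records, so it suffices to treat one. The record expresses $\beta^{k_0}$ as a rational function $\beta(K)$. Its denominators are products of the curvatures of the full steps.

Fix one matrix $K^*$ with this record, and its limit $\bar\beta$. Every $K$ with the same record satisfies two conditions:

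(i) $\beta(K)\in\bar\beta+T$.

(ii) The vector $y-K\beta(K)$ and the vectors $Kd$, for $d$ in a basis of $\omega$, are linearly dependent as functionals on $T$.

These are finitely many rational equations in $K$. They define a null set if we can find one $K_0$ at which $\beta(K_0)$ is defined and some equation fails.

Choose a unit vector $z\in T$ with $z^TK^*z<0$, and with $y^Tz\neq0$ unless $y\perp T$. Then $z\notin\omega$, and $z$ is not parallel to the direction of any full step.

If $y^Tz\ne0$, put $K_0=I-zz^T$. Otherwise $y\perp T$ while $y^T\bar\beta>0$, and we put
$$K_0=I-zz^T+\varepsilon(zy^T+yz^T)$$
with small $\varepsilon\ne0$. In both cases the denominators are nonzero, the form of $K_0$ on $T$ has kernel $\operatorname{span}(z)$, and $z^T(y-K_0\bar\beta)\ne0$.

Suppose (i) holds at $K_0$. The functionals $K_0d$ are independent on $T$ and vanish at $z$, whereas $y-K_0\beta(K_0)$ does not vanish at $z$. So (ii) fails.

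For the sigmoid kernel, the map from the data to $K$ is a submersion wherever the examples are linearly independent. This holds almost everywhere when $n\ge l$, so preimages of null sets are null. □

## 4 Saddle Points with at Least Three Positive Eigenvalues

This section treats the iteration (2.1). The bounds are restored in Section 5.

**Theorem 3** *Let $p\ge3$, $q\ge1$, and $m=p+q+1\ge12$. There are a nonempty open set $\mathcal K$ of symmetric $m\times m$ matrices, a nonempty open cone $\mathcal G\subset R^m/Re$, and constants $c_0>0$ and $\theta\in(0,1)$ such that, for every $K\in\mathcal K$:*

1. *All pair directions have positive curvature, and $K$ has inertia $(p,q)$ on $e^\perp$.*
2. *Every run of (2.1) from $g^0\in\mathcal G$ satisfies $\|g^k\|\le c_0\theta^k\|g^0\|$.*

We start from a PSD matrix of rank two on which (2.1) has two cycles, separated by one tie. We then perturb the matrix so that the outcome of this tie steers all the negative directions at once. The steering is a sliding mode in the sense of control theory (Utkin 1977).

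### 4.1 Two Cycles Separated by One Tie

Let $\Phi$ be the matrix with distinct rows $\phi_1,\dots,\phi_m\in R^2$, and let $K_0=\Phi\Phi^T$. Starting from $b$, the entries of $g$ are the values of affine functions $g_i(w)=b_i+\phi_i^Tw$ at a moving point $w\in R^2$, initially $0$. A step with the pair $(i,j)$ projects $w$ orthogonally onto the line $g_i=g_j$.

A *switch* consists of $\Phi$, a vector $b^*$, and two sequences of $M$ pairs, called the branches $+$ and $-$, with the following properties.

**(S1)** Both branches end with the same two pairs. The differences $\phi_i-\phi_j$ of these two pairs are orthogonal, and $b_i^*=b_j^*$ for both. The pairs of the two branches together form a connected graph on the $m$ variables.

**(S2)** The branches agree before some step $\sigma$. At that step they use the same $i$, and they use $j=Z_+$ and $j=Z_-$ respectively. Starting from $b^*$, both branches obey (2.1). The only tie in a selection is between $Z_+$ and $Z_-$ at step $\sigma$.

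Let $B\subset R^m/Re$ consist of the vectors with $b_i=b_j$ for both final pairs. It has dimension $m-3$. By orthogonality, the last two steps act as the projection $\Pi$ onto $B$ along the columns of $\Phi$. So each branch, applied as a fixed sequence of linear updates, returns every $b\in B$ to itself.

Let $S_\pm b=\sum_st_sd^s$ be the total displacement in such a cycle. It is linear in $b$ and lies in
$$N_0=\{u\in e^\perp:\Phi^Tu=0\},$$
which is the dual space of $B$ under $u^Tb$.

Let $w^s$ be the point before step $s$. From $(d^s)^T(b+\Phi w^{s+1})=0$ and $w^1=w^{M+1}=0$,

$$
b^TS_\pm b=\sum_s(w^{s+1}-w^s)^Tw^{s+1}=\frac12\sum_s\|w^{s+1}-w^s\|^2.\tag{4.1}
$$

Put $S=(S_++S_-)/2$. If $b^TSb=0$, no step of either branch moves, so $b$ is constant by connectivity. Thus $b^TSb>0$ for nonzero $b\in B$. Define

$$
V_\pm=S_\pm b^*,\qquad V=Sb^*,\qquad \Delta=V_+-V_-,\qquad Y=\{b\in B:V^Tb=0\}.
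$$

By (4.1), $V_\pm^Tb^*>0$, so $B=Rb^*\oplus Y$.

Let $\nu^Tb$ be the value of $g_{Z_-}-g_{Z_+}$ just before step $\sigma$, starting from $b\in B$. Then $\nu^Tb^*=0$, and near $b^*$ the sign of $\nu^Tb$ decides the branch.

Finally, for a subspace $Y'\subset B$, let $\zeta\in Y'$ be the unique solution of $b^TS\zeta=b^T\Delta$ for all $b\in Y'$. Set $c(Y')=\nu^T\zeta$.

**Lemma 2** *For every $m\ge12$ and either prescribed sign, there is a switch for which $\nu,V_+,V_-$ are linearly independent on $B$ and $c(Y)$ has that sign.*

**Proof.**

We use small positive parameters $\kappa,\eta,\varepsilon$, chosen in this order.

*Step 1: a zigzag.* Let $N=\lfloor m/2\rfloor$, $M=2N-1\ge11$, and $\rho=1/(1+\kappa^2)$. Consider
$$\ell_R=1-w_1-\kappa w_2,\qquad \ell_L=2w_1,\qquad \ell_D=\lambda w_2.$$
From the origin, project alternately onto $\ell_R=0$ and $\ell_L=0$, each $N-1$ times. Then project onto $\ell_D=0$, which returns to the origin. With $\Lambda_j=\lambda(\rho^{-j}-1)/\kappa$, the visited points are as follows.

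| point | coordinates | $(\ell_R,\ell_L,\ell_D)$ |
|---|---|---|
| $w^{2j+1}$, $0\le j<N$ | $(0,(1-\rho^j)/\kappa)$ | $\rho^j(1,0,\Lambda_j)$ |
| $w^{2j}$, $1\le j<N$ | $(\rho^j,(1-\rho^j)/\kappa)$ | $\rho^j(0,2,\Lambda_j)$ |

Choose $\lambda$ with $\Lambda_{N-2}<1<\Lambda_{N-1}<2$. At every step, the function used is then strictly the largest of the three.

*Step 2: the second variable of each pair.* Take $\sigma=1$ if the prescribed sign is positive, and $\sigma=2$ otherwise. Partition the times $1,\dots,M$ into the groups $\{M-2,M\}$ and $Z=\{\sigma,\sigma+3\}$, the further group $\{\sigma+4,\sigma+6\}$ if $m$ is even, and singletons. There are $m-4$ groups. Write $\Gamma(s)$ for the group containing $s$.

We need affine functions $\pi_\Gamma$ such that $\pi_{\Gamma(s)}$ is strictly the smallest at $w^s$. Let $\psi_0=0$ be the line through $w^\sigma$ and $w^{\sigma+3}$, which contains no other visited point. Let $\Psi=\|w\|^2+A|\psi_0(w)|$. It suffices that $\pi_\Gamma+\Psi$ vanish at the points of $\Gamma$ and be positive at the other visited points.

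- For $Z$, take any affine function equal to $-\|w\|^2$ at its two points, and then take $A$ large.
- For a singleton, take the negative of an affine function supporting the strictly convex $\Psi$ at that point.
- Any other group consists of two neighboring points on $\ell_L=0$ or on $\ell_R=0$. Interpolate $-\Psi$ at these two points. Strict convexity handles the other points on that line. Adding a large multiple of $\ell_L$ or $\ell_R$, respectively, handles the points on the other line.

Introduce one variable for each group, and three variables $R,L,D$, with
$$g_\Gamma=\eta\pi_\Gamma,\qquad g_R=\ell_R,\qquad g_L=\ell_L+g_{\Gamma(M-1)},\qquad g_D=\ell_D+g_{\Gamma(M)}.$$
At time $s$, pair the letter from Step 1 with $\Gamma(s)$. The visited points change by $O(\eta)$. The last two lines remain exactly $w_1=0$ and $w_2=0$.

For small $\eta$, the letter is still the unique largest entry, and $\Gamma(s)$ is the unique smallest group. A letter with $\ell(w^s)>0$ in the table lies above all groups. A letter with $\ell(w^s)=0$ has exactly the value of $g_{\Gamma(s-1)}$, or of $g_{\Gamma(M-1)}$ or $g_{\Gamma(M)}$ when $s=1$. That group differs from $\Gamma(s)$. So every pair is the unique choice of (2.1).

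*Step 3: the tie.* Let $\psi$ be an affine function with unit gradient $v$ that vanishes at the perturbed points $w^\sigma$ and $w^{\sigma+3}$. For small $\kappa$ and $\eta$, we may take $v$ close to $(0,1)$. Replace $Z$ by two variables with
$$g_{Z_\pm}=g_Z\pm\varepsilon\psi.$$
The branch $\pm$ uses $Z_\pm$ at time $\sigma$ and $Z_\mp$ at time $\sigma+3$. Changing the sign of $\varepsilon$ exchanges the branches.

Let $t$ and $t'$ be the step lengths at these two times when $\varepsilon=0$. A step with gap $\gamma$ and $\phi_i-\phi_j=f$ moves $w$ by $-\gamma f/\|f\|^2$. Differentiating, step $\sigma$ of the branch $+$ shifts the next point by
$$\varepsilon t\,\big(I-2ff^T/\|f\|^2\big)v+O(\varepsilon^2).$$
All lines of the zigzag are nearly vertical. So the first-order shift is close to $\varepsilon t(0,1)$, and the following projections nearly preserve it. Hence $\psi>0$ at time $\sigma+3$, and $Z_-$ is strictly the smallest there. This proves (S2), with $b_i^*=g_i(0)$.

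For (S1), note that $\{M-2,M\}$ joins $R$ to $D$, and that $Z_+$ joins $R$ to $L$ over the two branches. The gradients $\phi_i$ of the groups are distinct, because each group is strictly the smallest somewhere. Those of the letters are near three distinct nonzero vectors. So all $m$ gradients are distinct for small $\eta$ and $\varepsilon$.

*Step 4: independence.* After step $\sigma+3$, the first-order shift in the branch $+$ is close to $\varepsilon(t-t')(0,1)$. When $\eta=0$, steps $\sigma+2$ and $\sigma+5$ go from one line of the zigzag to the other, so their lengths are proportional to $1-\kappa w_2$. As $\kappa\to0$, their logarithmic derivatives at $\varepsilon=0$ are therefore
$$-\kappa(t+o(1))\qquad\text{and}\qquad-\kappa(t-t'+o(1)).$$
Here $(t,t')$ tends to $(1,\frac12)$ if $\sigma=1$, and to $(\frac12,1)$ if $\sigma=2$. So the two derivatives differ for small $\kappa$, and they still differ for small $\eta$. For small $\varepsilon$, the ratios $t_s^+/t_s^-$ of the step lengths in the two branches then differ between $s=\sigma+2$ and $s=\sigma+5$.

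For these two times $\Gamma(s)$ is a singleton. The vector $b=e_{\Gamma(s)}\in B$ satisfies $\nu^Tb=0$ and $V_\pm^Tb=-t_s^\pm$. Hence $V_+$ and $V_-$ have zero coefficients in any linear relation among $\nu,V_+,V_-$. Since $\nu^Te_{Z_-}=1$, the three are independent.

*Step 5: the sign.* All the objects above are continuous at $\varepsilon=0$, where (4.1) and connectivity still make $S$ positive. At $\varepsilon=0$,
$$\nu=e_{Z_-}-e_{Z_+},\qquad \Delta=(t-t')\nu.$$
The functional $\nu$ is nonzero on $Y$, because it is nonzero on $B$ and vanishes at $b^*$. So $c(Y)$ has the sign of $t-t'$, which is the prescribed sign. This persists for small $\varepsilon$. □

### 4.2 Prescribing the Signs of the Eigenvalues

Take a switch from Lemma 2 with $\operatorname{sgn}c(Y)=(-1)^q$. The functionals $\nu$ and $\Delta$ are independent on $Y$, and $\dim Y=m-4=(p-3)+q$. The next proof adapts the successive scaling of Fisher and Fuller (1958).

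**Lemma 3** *There are a basis $b_1,\dots,b_{m-4}$ of $Y$ and nonzero numbers $h_k$, exactly $q$ of them negative, such that $H_0=\sum_kh_kb_kb_k^T$ has the following properties. We have $\nu^TH_0\Delta>0$, and all eigenvalues of*

$$
J_0=-\Big(I-\frac{H_0\Delta\,\nu^T}{\nu^TH_0\Delta}\Big)H_0S\tag{4.2}
$$

*on $Y\cap\ker\nu$ have negative real parts.*

**Proof.**

Fix signs for the $h_k$, with exactly $q$ negative. We first find subspaces $Y_1\subset\dots\subset Y_{m-4}=Y$ with $\dim Y_k=k$ and

$$
\operatorname{sgn}c(Y_k)=\operatorname{sgn}(h_1\cdots h_k).\tag{4.3}
$$

This holds for $Y$. Suppose $Y_k$ has been chosen, with $k\ge2$ and with $\nu,\Delta$ independent on it. In coordinates on $Y_k$, let $G$ be the inverse of the matrix of $S$. For a nonzero functional $f$ on $Y_k$,
$$c(\ker f)=\nu^TG\Delta-\frac{(\nu^TGf)(f^TG\Delta)}{f^TGf}.$$
This vanishes at $f=\nu$. Its gradient there is
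$$G\Big(\frac{\nu^TG\Delta}{\nu^TG\nu}\,\nu-\Delta\Big)\ne0.$$
So each sign occurs on an open set of $f$. Take $Y_{k-1}=\ker f$ with the required sign. If $k\ge3$, also take $f\notin\operatorname{span}(\nu,\Delta)$, which keeps $\nu$ and $\Delta$ independent on $Y_{k-1}$.

Choose a basis adapted to these subspaces. Let $S_k,\nu_k,\Delta_k$ be the coordinate forms of $S,\nu,\Delta$ on $Y_k$, and put
$$\chi_k(z)=-\det\begin{bmatrix}z\operatorname{diag}(h_1^{-1},\dots,h_k^{-1})+S_k&\Delta_k\\ \nu_k^T&0\end{bmatrix}.$$
Then $\chi_k(0)=c(Y_k)\det S_k$. Here $\det S_k>0$, because the symmetric part of $S_k$ is positive definite.

We choose the magnitudes $|h_k|$ in turn, so that $\chi_k$ has degree $k-1$ and all its roots lie in the open left half-plane. The polynomial $\chi_1$ is the nonzero constant $(\nu^Tb_1)(\Delta^Tb_1)$. For $k\ge2$,
$$h_k\chi_k(z)=z\chi_{k-1}(z)+h_k\tilde\chi_k(z),$$
where $\tilde\chi_k$ does not depend on $h_k$, has degree at most $k-1$, and satisfies $\tilde\chi_k(0)=\chi_k(0)$.

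For small $|h_k|$, therefore, $k-2$ roots are near those of $\chi_{k-1}$. The remaining root is
$$-h_k\chi_k(0)/\chi_{k-1}(0)+O(h_k^2),$$
which is negative by (4.3).

The first term of $\nu^TH_0\Delta=\sum_kh_k(\nu^Tb_k)(\Delta^Tb_k)$ is positive by (4.3). We take the later $|h_k|$ small enough to keep the sum positive.

Finally, an eigenvector $\zeta$ of (4.2) with eigenvalue $z$ satisfies $\nu^T\zeta=0$ and $z\zeta+H_0(S\zeta+\tau\Delta)=0$ for some scalar $\tau$. Hence $\chi_{m-4}(z)=0$. □

### 4.3 An Invariant Cone

**Proof of Theorem 3.**

Choose representatives in $R^m$ of $b^*$ and the $b_k$. For small $\mu>0$ and then small $\delta>0$, let
$$H=H_0+\mu\frac{b^*b^{*T}}{V^Tb^*},\qquad \mathcal K=\{K:\|K-K_0-\delta H\|<\delta^2\}.$$
On $e^\perp$, the matrix $K_0$ is PSD with rank two and kernel $N_0$. The vectors $b^*,b_1,\dots,b_{m-4}$ form a basis of the dual of $N_0$, so $H$ has inertia $(p-2,q)$ on $N_0$. Since the $\phi_i$ are distinct, part 1 holds for small $\delta$.

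*One cycle.* Write $\Pi g=s(b^*+\zeta)$ with $\zeta\in Y$. Suppose $s>0$ and $g/s$ is near $b^*$. By (S2), the next $M$ steps follow one of the two branches. Let $g'$ be the result.

The last two steps compose to $\Pi+O(\delta)$. So $\|g'-\Pi g'\|\le c_1\delta\|g\|$ for a constant $c_1$. We impose

$$
\|g-\Pi g\|<2c_1\delta\|\Pi g\|.\tag{4.4}
$$

The total displacement in the cycle is then $S_\pm\Pi g+O(\delta s)$. Since $\Pi K_0=0$,
$$\Pi g'=\Pi g-\delta HS_\pm\Pi g+O(\delta^2s).$$
In particular, $g'$ satisfies (4.4). Using $HV=\mu b^*$, we obtain

$$
s'=s\big(1-\delta\tau_\pm(\zeta)+O(\delta^2)\big),\qquad \zeta'=\zeta+\delta f_\pm(\zeta)+O(\delta^2),\tag{4.5}
$$

where
$$\tau_\pm(\zeta)=\mu\frac{b^{*T}S_\pm(b^*+\zeta)}{V^Tb^*},\qquad f_\pm(\zeta)=\big(\tau_\pm(\zeta)I-HS_\pm\big)(b^*+\zeta).$$
The branch is decided by the sign of $\nu^T\zeta+O(\delta)$.

We have $\tau_\pm(0)>0$. Put $\bar f=(f_++f_-)/2$ and $\hat f=(f_+-f_-)/2$, so that $\bar f(0)=0$. At $\mu=0$, we have $\hat f(0)=-H_0\Delta/2$ and $D\bar f(0)=-H_0S$. By Lemma 3 we can fix $\mu>0$ such that $\nu^T\hat f(0)<0$ and all eigenvalues of
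$$J=\Big(I-\frac{\hat f(0)\nu^T}{\nu^T\hat f(0)}\Big)D\bar f(0)$$
on $Y\cap\ker\nu$ have negative real parts.

*Motion across the tie.* Near $\zeta=0$, the number $\nu^Tf_+$ is negative and $\nu^Tf_-$ is positive, and both are bounded away from zero. Hence a cycle preserves

$$
|\nu^T\zeta|<\sqrt\delta.\tag{4.6}
$$

Indeed, $\nu^T\zeta$ changes by $O(\delta)$, and it moves toward zero whenever its magnitude exceeds $\sqrt\delta/2$.

*Motion along the tie.* For $\zeta$ in a fixed neighborhood of $0$, let $P(\zeta)$ be the point where the integral curve of $\hat f$ through $\zeta$ meets $\ker\nu$. This map is smooth because $\nu^T\hat f(0)\neq0$. It is the identity on $\ker\nu$, and $DP\,\hat f=0$. Therefore $DP\,f_\pm=DP\,\bar f$.

By (4.5) and (4.6), in either branch,
$$P(\zeta')=(I+\delta J)P(\zeta)+\delta\,O\big(\|P(\zeta)\|^2+\sqrt\delta\big).$$
Lyapunov's theorem gives a Euclidean norm and $c_2>0$ with $\|I+\delta J\|\le1-c_2\delta$ for small $\delta$. Choose a small radius $\varrho$, and then take $\delta$ small. A cycle then preserves

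$$
\|P(\zeta)\|<\varrho.\tag{4.7}
$$

Conditions (4.6) and (4.7) give $\|\zeta\|=O(\varrho+\sqrt\delta)$, so all the local estimates remain valid.

Let $\mathcal G$ be defined by $s>0$, (4.4), (4.6), and (4.7). It is an open cone containing $b^*$, and each cycle maps it into itself, however the tie is broken. By (4.5), each cycle multiplies $s$ by a factor bounded away from one from below. This proves part 2. □

## 5 The Sigmoid Kernel and the Zero Starting Point

At $\beta=0$, all pairs of a positive and a negative example are tied. We take the first pair to be $(1,2)$. Any rule that chooses it from indices and labels alone is covered by reordering the examples within each class.

**Lemma 4** *Let $p,q,m$ be as in Theorem 3, $l=m+7$, and $C=m-\frac34$. There are labels, exactly four of them positive, and a nonempty open set of symmetric $l\times l$ matrices with the following properties.*

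1. *All pair directions have positive curvature.*
2. *Every run from $\beta=0$ with first pair $(1,2)$ converges to a nondegenerate saddle point of inertia $(p,q)$. At this point $m$ variables are free, and the other seven have $\alpha_i=C$.*

The seven extra variables move the others inside their bounds and place $g$ in the cone $\mathcal G$. The proof is in Appendix A.

**Theorem 4** *Let $p\ge3$, $q\ge1$, $p+q\ge11$, and $n\ge l=p+q+8$. Fix any $a>0$ and $r\in R$. There are labels such that, for every sufficiently large $C$, the following hold for the sigmoid kernel on a nonempty open set of $(x_1,\dots,x_l)\in(R^n)^l$.*

1. *Every run from $\beta=0$ with first pair $(1,2)$ converges to a nondegenerate saddle point of inertia $(p,q)$.*
2. *All $l$ examples are support vectors at this point, whereas every local minimum of (1.1) has at most $p+12$ support vectors.*

**Proof.**

Take $K$ from Lemma 4. Put $D_{ij}=(K_{ii}+K_{jj})/2-K_{ij}$, which is positive for $i\ne j$ and zero for $i=j$. With $\vartheta=(m-\frac34)/C$ and $0<\varepsilon<1$, define
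$$\tilde K_{ij}=1-\vartheta(D_{ij}+\varepsilon).$$
For large $C$, these entries lie in $(0,1)$.

The difference $\tilde K-\vartheta K$ has the form $ve^T+ev^T$. It changes no curvature, and it only adds a constant to $g$. So the runs for $(\tilde K,C)$ are the runs of Lemma 4 divided by $\vartheta$. The same correspondence holds for nearby matrices.

Consider the matrix with entries $(\operatorname{artanh}\tilde K_{ij}-r)/a$. As $\varepsilon\to0$, its diagonal tends to $+\infty$ while its other entries stay bounded. For small $\varepsilon$ it is thus the Gram matrix of $l$ vectors in $R^n$, and their sigmoid kernel matrix is $\tilde K$. Part 1 follows by continuity.

At the limit, no $\alpha_i$ is zero. Now consider the $m$ variables that are free there, and any local minimum. If $k$ of these variables are free at the local minimum, the form is PSD on a subspace of $T$ of dimension $k-1$. Hence $k\le p+1$. These $m$ variables all have negative labels (Appendix A), and only four labels are positive. So $e^T\beta=0$ allows at most four of them to have $\alpha_i=C$. Counting the seven other variables gives at most $p+12$ support vectors. □

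**Corollary 1** *For every $l\ge19$, in the setting of Theorem 4, the limit can have $3$ positive and $l-11$ negative eigenvalues on its free variables. By Theorem 2, no set of training data of positive measure in dimension $n\ge l$ gives a nondegenerate saddle point with fewer positive eigenvalues.*

## 6 Discussions

The stationarity guarantee for SMO cannot be strengthened to local minimality, even for generic sigmoid data with $a>0$ and $r<0$, the signs recommended by Lin and Lin (2003). This agrees with their result on conditional positive definiteness, in which the data are fixed before $r$ is made small.

All pair directions in our examples have positive curvature. A different treatment of concave sub-problems, including solving them exactly, therefore leaves these runs unchanged.

The examples use widely separated scales, so the open sets are small and the convergence is slow. The theorems concern limits in exact arithmetic. They do not estimate how often saddle points are reached in practice.

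We have not decided the finitely many cases with $p\ge3$ and $p+q\le10$. Sigmoid data in a fixed dimension and the second-order selection of Fan, Chen, and Lin (2005) are also not covered. For that selection, inequality (3.5) is not available, so its threshold may differ.

## A Proof of Lemma 4

Take $K^*\in\mathcal K$ and a representative $g^*$ of a point of $\mathcal G$. We use *core* variables $j=1,\dots,m$ with label $-1$, a variable $P$ with label $+1$, and three pairs $A^\pm,E^\pm,G^\pm$ with labels $\pm1$. At the end, we renumber so that $E^+$ and $E^-$ come first.

**1. The matrix.** Start from $\psi\psi^T$, where $\psi$ equals $1$ on $P$ and $A^-$, equals $-1$ on $A^+$ and the core, and is zero elsewhere. Add $1$ to all four entries of the diagonal block of each pair. Add $1/C$ to the entries between $P$ and each of the six paired variables.

For small $\kappa>0$, further add the following, symmetrically.

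| entries | added value |
|---|---|
| core block | $\kappa^2K^*$ |
| $(E^+,E^+)$ and $(G^+,G^+)$ | $\kappa$ |
| $(E^+,P)$ | $-\kappa/C$ |
| $(E^+,j)$ | $-\kappa(j^2-2j)/C$ |
| $(A^+,j)$ | $2\kappa j$ |
| $(G^+,j)$ | $z_j=O(\kappa)$, chosen in part 3 |

The curvatures are positive for small $\kappa$:

- within the core, they are $\kappa^2$ times those of $K^*$;
- for $(E^+,E^-)$ and $(G^+,G^-)$, they equal $\kappa$;
- for $(P,j)$ and $(A^+,A^-)$, they equal $4+O(\kappa)$;
- all others are at least $1-2/C+O(\kappa)$.

**2. The initial steps.** The two members of each pair will move only together, so they share one value of $\alpha$. Put $w=2(\alpha_P-\alpha_A)$ and $\lambda=\alpha_P/C$. Up to $O(\kappa)$,

$$
g_P=1-w,\quad g_j=-1+w,\quad g_{A^\pm}=\pm(1+w)-\lambda,\quad g_{E^\pm}=g_{G^\pm}=\pm1-\lambda.\tag{A.1}
$$

The first step takes $E^\pm$ to $\alpha=C$. From then until $G^\pm$ move, the part of $g_j$ that depends on $j$ is

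$$
\kappa(j^2-2j-2j\alpha_A)+O(\kappa^2).\tag{A.2}
$$

After the first step, $g_P=1+\kappa$ and $g_1=-1-\kappa$ are the unique extremes. So the second step uses $(P,1)$ and has length $\frac12+O(\kappa)$.

By (A.1) and (A.2), the run continues as in the next table, where values are given up to $O(\kappa)$. The first two rows alternate for $h=1,\dots,m-1$, and $\lambda<1$ in both.

| $\alpha_P$ | $\alpha_A$ | $g_P$ | $g_j$ | $g_{A^+}$ | $g_{A^-}$ | pair | length |
|---|---|---|---|---|---|---|---|
| $h-\frac12$ | $h-1$ | $0$ | $0$ | $2-\lambda$ | $-2-\lambda$ | $(A^+,A^-)$ | $1$ |
| $h-\frac12$ | $h$ | $2$ | $-2$ | $-\lambda$ | $-\lambda$ | $(P,h+1)$ | $1$, or $\frac34$ if $h=m-1$ |
| $C$ | $m-1$ | $\frac12$ | $-\frac12$ | $\frac12$ | $-\frac52$ | $(A^+,A^-)$ | $\frac14$ |
| $C$ | $C$ | $1$ | $-1$ | $0$ | $-2$ | $(G^+,G^-)$ | $C$ |

Each selection is strict among the variables that can move in the required direction. The last three steps end at bounds. After them, the seven extra variables have $\alpha=C$, and the core has $\alpha=(\frac12,1,\dots,1,\frac34)+O(\kappa)$.

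**3. Entering the cone.** Before the last step, the numbers $z_j$ affect only $g_{G^+}$. They do not affect it at the first two selections, and later they change it by $O(\kappa)$. So they alter no earlier selection or step length.

The last step changes $g_j$ by $-Cz_j$. Choose $z_j=O(\kappa)$ so that the core part of $g$ becomes $-e+\kappa^3g^*$.

The extra variables now have $g\ge-O(\kappa)$ at upper bounds and $g=-2+O(\kappa)$ at lower bounds. While these gaps persist and the core stays free, SMO is the iteration (2.1) on the core with the matrix $\kappa^2K^*$. By Theorem 3, its total movement is $O(\kappa)$. So the gaps persist and the core stays free forever. The run converges to a point at which $g$ is constant on the core, and this is a nondegenerate saddle point of inertia $(p,q)$.

**4. Openness.** Fix $\kappa$ and perturb the whole matrix. The finitely many initial selections after the first are strict, and so is each decision whether a step is full. Members of a pair still meet their bounds together. Since $\mathcal K$ and $\mathcal G$ are open, part 3 applies to every sufficiently small perturbation. □
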